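# The Best Packet Rate of Stable Linear Networks: The Role of Total Reactivity

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** For Gaussian packets under readout noise, the best rate of a stable linear network of unrestricted size is an explicit function of its budgets for decay and amplification.

## Abstract

Non-normal networks can overcome readout noise by amplifying their inputs. Here, we determine how much amplification this takes. We use the model of Baggio, Rutten, Hennequin and Zampieri, in which Gaussian packets of unit power cross a stable linear network and are read one at a time, in noise of variance $\sigma^2$. Suppose that minus the trace of the connectivity matrix is at most $D$, and that the positive eigenvalues of its symmetric part sum to at most $G$. The supremum of the information rate, over networks of all sizes and over all transmission windows, is then exactly

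$$G+\frac{D-G}{1+2\sigma^2(D-G)}$$

nats per unit time if $G\le D$, and $D$ otherwise. A ring with localized gain and loss, operated alongside isolated nodes, approaches this value. At sufficiently high noise and for $0<G\le D$, directed chains with uniform weights cannot approach it. Long chains with fixed weights nevertheless pass from a bounded rate to a rate proportional to their length at an explicit directionality. At a larger but finite directionality, they cancel the noise up to an error exponentially small in their length.

## Introduction

A dynamical network that carries a stream of messages has two tasks. It must raise each message above the noise at the receiver, and it must clear that message away before it obscures the next ones. Baggio, Rutten, Hennequin and Zampieri [1] introduced an information rate that accounts for both, and evaluated it at two extremes. A normal network with total decay rate $D$ transmits at most $D/(1+2\sigma^2D)$ nats per unit time. A chain whose directionality tends to infinity reaches the noiseless value $D$. The second result uses diverging weights, so it does not tell us the price of cancelling noise. Optimal architectures were explored in [1] numerically, with ten nodes and real eigenvalues.

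Later work developed the link with amplification. The authors of [2] showed that Shannon capacity can be raised by reducing stability or by increasing non-normality. Closest to our study, Baggio and Zampieri [3] proved that the numerical abscissa regulates a related metric, the information gain. For positive networks, they showed that this metric can grow exponentially with the distance from transmitter to receiver, and they gave a design with bounded weights. These results identify when amplification is useful. Our question is the optimal rate for a given amount of it.

Related questions have been studied for other tasks. Non-normality permits a Fisher memory proportional to network size [4], and the weight and activity costs of recalling one stimulus are analysed in [5]. Directed chains are also known to have thresholds for exponential amplification [6] and for the retention of Fisher information [7].

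Here, we measure amplification by the sum of the positive eigenvalues of the symmetric part of the connectivity matrix. Within the Gaussian packet model of [1], we solve the resulting design problem exactly at every noise level, leaving the network size and transmission window free. The two extremes of [1] are the endpoints of the solution. We then show that nearly optimal networks become nearly antisymmetric in the high-noise limit, and we examine what long chains can do with fixed weights.

## Results

### Modelling framework

#### Packets and their rate

Following [1], we consider

$$\dot x=Ax+B\sum_k u_k\,\delta(t-kT),\qquad y=Cx,$$

where $A\in\mathbb R^{n\times n}$ is stable, that is, its eigenvalues have negative real parts. We assume $\|B\|,\|C\|\le1$, which covers every choice of input and output nodes. The packets $u_k$ are independent centred Gaussian vectors with covariance $\Sigma$, where $\operatorname{tr}\Sigma\le1$. To read $u_0$, the receiver observes $y$ on $[0,T]$ in white noise of variance $\sigma^2>0$.

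The observability Gramian and the covariance of the interference are

$$\mathcal O=\int_0^Te^{A^\top t}C^\top Ce^{At}\,dt,\qquad \mathcal V=\sum_{k\ge1}e^{AkT}B\Sigma B^\top e^{A^\top kT}.$$

With $\mathcal W=\mathcal V+B\Sigma B^\top$, the information per packet and the information rate are [1]

$$\mathcal I_T(\Sigma)=\frac12\ln\frac{\det(\sigma^2I+\mathcal O\mathcal W)}{\det(\sigma^2I+\mathcal O\mathcal V)},\qquad \mathcal R_T=\frac1T\max_\Sigma\mathcal I_T(\Sigma).\tag{1}$$

We write $\mathcal R_{\max}=\sup_{T>0}\mathcal R_T$. Rates are in nats, and division by $\ln2$ converts them to bits.

#### Decay, reactivity and rotation

Write $A=H+J$ with $H$ symmetric and $J$ antisymmetric, and let $H_+$ be the positive part of $H$. We define the *total decay*, *total reactivity* and *total rotation* by

$$D(A)=-\operatorname{tr}A,\qquad G(A)=\operatorname{tr}H_+,\qquad \Omega(A)=\tfrac12\|J\|_1,$$

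where $\|\cdot\|_1$ is the sum of the singular values. The largest eigenvalue of $H$ is the usual reactivity [8], or numerical abscissa. In contrast, $G(A)$ counts all amplifying directions. It vanishes for every stable normal network.

### The limit for arbitrary networks

Our main result is that, for all $G\ge0$, $D>0$ and $\sigma^2>0$ (Supplementary Notes 2 and 3),

$$\sup_{G(A)\le G,\ D(A)\le D}\mathcal R_{\max}=
\begin{cases}G+\dfrac{D-G}{1+2\sigma^2(D-G)},&G\le D,\\[2mm] D,&G\ge D.\end{cases}\tag{2}$$

The supremum runs over stable networks of all sizes.

Equation 2 describes an exchange. One unit of reactivity and one unit of decay buy one nat per unit time, whatever the noise and with vanishing input power. The remaining decay is best spent on a normal network, which receives almost all the power. In particular, the noiseless rate $D$ can be approached if and only if $G\ge D$. The price of cancelling noise is thus finite, and it is the same at every noise level.

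At the other end, every stable network with $G(A)=0$ and $B=C=I$ has exactly the same $\mathcal R_{\max}$ as a normal network with the same trace.

The choice of $G$ as the cost matters. Replace a network by $k$ disjoint copies of $A/k$, give each copy covariance $\Sigma/k$, and use the window $kT$. By Equation 1, this preserves the information per unit time. It also preserves $G(A)$ and $D(A)$. Yet the individual weights, the Frobenius norm, the numerical abscissa and Henrici's departure from normality all tend to zero. Imposing positive bounds on any of these would leave Equation 2 unchanged.

### How noise selects non-normal networks

Suppose that amplification and dissipation share one budget, $\|H\|_1=2G(A)+D(A)\le E$. The optimal rate is then (Supplementary Note 3)

$$\begin{cases}\dfrac{E}{1+2\sigma^2E},&\sigma^2E\le\dfrac{\sqrt3-1}{2},\\[3mm] \dfrac E3+\dfrac{2-\sqrt3}{3\sigma^2},&\sigma^2E\ge\dfrac{\sqrt3-1}{2}.\end{cases}\tag{3}$$

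Normal networks are optimal up to the critical noise level, and strictly suboptimal above it. A similar transition was observed numerically in [1, Note 8], under a different cost. In the high-noise limit, each nat costs three units: one of amplification and two of dissipation.

### Role of rotation in optimal transmission

The amplifying part of our construction is a ring, around which activity travels once per window. A short arc multiplies amplitudes by $e^{g}$. Soon afterwards, a second arc multiplies them by $e^{-2g}$. A packet is written faintly along the whole ring, and its components cross the amplifier in turn. Each is read while it is large and is then erased. The amplifier is therefore almost always working on information that has not yet been read.

The transport is carried by $J$, and it cannot be dispensed with. Every stable network with $G(A)>0$ satisfies (Supplementary Note 4)

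$$\mathcal R_{\max}\le\Big(1-\pi^{-2}e^{-\pi(2+\Omega(A)/G(A))}\Big)G(A)+\frac{3}{2\sigma^2}.\tag{4}$$

For fixed budgets $0<G\le D$, approaching the optimum as $\sigma^2\to\infty$ thus forces $\|J\|_1/\|H\|_1\to\infty$. In relative trace norm, the best non-normal networks are close to antisymmetric ones, which are normal.

The chains of [1] have $\|J\|_1\le\|H\|_1$. So do the layered networks of [1] built on a symmetric baseline. At sufficiently high noise, they all stay a fixed distance below the optimum, whatever their size and directionality.

### Long chains with fixed weights

The chain of [1] has diagonal entries $\gamma$, forward weights $\alpha\beta$ and backward weights $\beta/\alpha$, with $\beta>0$ and $\gamma<-2\beta$. We fix $\alpha\ge1$ and the noise level, take $B=C=I$, and let the length $n$ grow. Let $\alpha_1>1$ solve $\beta(\alpha_1+1/\alpha_1)=|\gamma|$. We find the following (Supplementary Note 5).

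- For $\alpha\le\alpha_1$, directionality has no effect on $\mathcal R_{\max}$, which stays below $1/(2\sigma^2)$.
- For $\alpha>\alpha_1$, $\mathcal R_{\max}$ is of order $n$, although the total input power is one. Near the threshold, the limiting rate per node is of order $(\alpha-\alpha_1)^{3/2}$.
- There is a finite $\alpha_2$, independent of the noise, such that for $\alpha\ge\alpha_2$ the rate $\mathcal R_{\max}$ is within $O(2^{-n})$ of the noiseless value $n|\gamma|$.

It was suggested in [1, Note 7] that depth can replace large weights whenever $\alpha>1$. For the maximum rate of the chain, the threshold is in fact $\alpha_1$. With the parameters $\beta=1$ and $\gamma=-2.5$ used there, $\alpha_1=2$, and complete cancellation in long chains requires $\alpha>11.4$.

## Discussion

In this model, total reactivity measures exactly how much non-normality can contribute to the best rate. Equation 2 does not charge for antisymmetric couplings. If the whole trace norm $\|A\|_1$ is charged instead, the high-noise optimum remains proportional to the budget (Supplementary Note 5), but we have not determined the constant.

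The optimum is a supremum. Our construction approaches it with many nodes, long windows and large transient amplitudes. As in [1], noise enters only at the readout, and internal noise or saturation would change the problem. We have not optimized $\alpha_2$ or the gap in Equation 4, which is numerically very small. We also leave open whether acyclic networks with long-range connections can match the ring.

## Materials and Methods

**Notation.** We put $q=1/(2\sigma^2)$ and $x:y=xy/(x+y)$. For $g\ge0$ and $d,p>0$, define

$$\Phi(g,d,p)=\min_{0\le\theta\le1}\big[(1-\theta^2)g+\theta^2d+(1-\theta)^2p\big].$$

This equals $g+\big((d-g):p\big)$ for $g\le d$, and $d$ for $g\ge d$. The right side of Equation 2 is therefore $\Phi(G,D,q)$. As a minimum of linear functions with nonnegative coefficients, $\Phi$ is nondecreasing, homogeneous and superadditive.

For complex $A$, we define $G(A)$ through the Hermitian part. Then $G(A)=\max_{0\preceq Q\preceq I}\operatorname{Re}\operatorname{tr}(AQ)$, so $G$ is subadditive and $G(A)\le\|A\|_1$.

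**Standard results.** List the eigenvalues of Hermitian matrices in decreasing order. We use three inequalities from [9, Ch. III].

- *Weyl:* $X\succeq Y$ implies $\lambda_i(X)\ge\lambda_i(Y)$.
- *Ky Fan:* $\operatorname{tr}f(X+Y)\le\sum_if(\lambda_i(X)+\lambda_i(Y))$ for $X,Y\succ0$ and $f$ convex on $(0,\infty)$.
- *Lidskii:* $\sum_i|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_1$.

We also use that the logarithm of the norm of a holomorphic Hilbert-space-valued function is subharmonic, together with the maximum principle and the sub-mean inequality [10].

**Origin of the methods.** Lemma 1 is a variant of the classical trace bound on volume growth [11]. The link between expansion and information is familiar for unstable systems, where the information rate of the Kalman–Bucy filter is the sum of the unstable poles (see [12]). Note 3 uses standard Toeplitz estimates of Szegő type [13], and Note 5 uses Hermite's interpolation formula.

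## Supplementary Materials

### Note 1. Gramians and total reactivity

Let $S=B\Sigma B^\top$. When $\mathcal O\succ0$, Equation 1 reads

$$\mathcal I_T=\frac12\ln\frac{\det(\mathcal W+\sigma^2\mathcal O^{-1})}{\det(\mathcal V+\sigma^2\mathcal O^{-1})}=\frac12\ln\det\big(I+S^{1/2}(\mathcal V+\sigma^2\mathcal O^{-1})^{-1}S^{1/2}\big).\tag{5}$$

For fixed $S$, this is nondecreasing in $\mathcal O$ and nonincreasing in $\mathcal V$. By continuity, the same holds for singular $\mathcal O$. Since $C^\top C\preceq I$ and $\operatorname{tr}S\le1$, the choice $B=C=I$ is best, as noted in [1]. We make this choice from now on.

Since $\mathcal V=e^{AT}\mathcal We^{A^\top T}$, for $\Sigma\succ0$ we have

$$\det\mathcal W/\det\mathcal V=e^{2TD(A)}.\tag{6}$$

**Lemma 1 (An envelope for the transient).** *For every complex square matrix $A$ and every $T>0$, there is $M\succeq I$ with $\det M\le e^{2TG(A)}$ and $e^{A^*t}e^{At}\preceq M$ for all $t\in[0,T]$.*

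*Proof.* Set $Z_t=2\int_0^te^{A^*s}H_+e^{As}ds$ and $M_t=I+Z_t$. Since $H\preceq H_+$, we have $e^{A^*t}e^{At}\preceq M_t\preceq M_T$. Moreover, $\dot Z_t=A^*Z_t+Z_tA+2H_+$, so

$$\frac{d}{dt}\ln\det M_t=2\operatorname{tr}\big(H(I-M_t^{-1})\big)+2\operatorname{tr}(H_+M_t^{-1})\le2\operatorname{tr}H_+.$$

The last step uses $I-M_t^{-1}\succeq0$. Take $M=M_T$. ∎

We also record that, for $M\succeq I$ and any $S\succeq0$,

$$\ln\det(I+SM)=\ln\det M+\ln\det(M^{-1}+S)\le\ln\det M+\operatorname{tr}S.\tag{7}$$

### Note 2. Upper bound on the information rate

We first establish a scalar inequality.

**Lemma 2 (One mode).** *Let $g\ge0$ and $d,p>0$. Put $x=2pe^{2g}$ and $y=e^{2d}-1$. Then $c=\frac12\ln\big(1+(x:y)\big)$ satisfies $c\le\Phi(g,d,p)$.*

*Proof.* Since $x:y<y$, we have $c<d$. This settles the case $g\ge d$.

Suppose $g=0$. Then

$$\frac1{e^{2c}-1}=\frac1{2p}+\frac1{e^{2d}-1}.$$

The function $\chi(t)=1/t-1/(e^t-1)$ is decreasing, because $\chi'(t)=-t^{-2}+(2\sinh(t/2))^{-2}<0$. Hence

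$$\frac1{2c}=\frac1{2p}+\frac1{2d}+\chi(2c)-\chi(2d)\ge\frac1{2p}+\frac1{2d},$$

that is, $c\le d:p$.

Finally, suppose $0<g<d$. Put $\rho=e^{2g}$ and $y'=e^{2(d-g)}-1$, so that $y=\rho y'+\rho-1$. As $x:y$ is 1-Lipschitz in $y$,

$$1+(x:y)\le\rho+(x:\rho y')=\rho\big(1+(2p:y')\big).$$

The case $g=0$ now gives $c\le g+\big((d-g):p\big)$. ∎

**Theorem 3 (Rate of an arbitrary network).** *For every stable $A$ and every $T>0$,*

$$\mathcal R_T\le\Phi(G(A),D(A),q)\le\min\{D(A),\,G(A)+q\}.$$

*Proof.* By continuity, it suffices to bound $\mathcal I_T(\Sigma)$ for $\Sigma\succ0$. Take $M$ from Lemma 1, so that $\mathcal O\preceq TM$. Set

$$X=\frac T{\sigma^2}\Sigma^{1/2}M\Sigma^{1/2},\qquad Y=\Sigma^{1/2}\mathcal V^{-1}\Sigma^{1/2},$$

and let $x_i,y_i$ be their eigenvalues in decreasing order. The function $f(t)=\frac12\ln(1+1/t)$ is convex. Equation 5 and Ky Fan's inequality give

$$\mathcal I_T\le\operatorname{tr}f(X^{-1}+Y^{-1})\le\sum_i\tfrac12\ln\big(1+(x_i:y_i)\big).$$

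Let $2p_i$ be the eigenvalues of $T\Sigma/\sigma^2$ in decreasing order. Since $M\succeq I$, Weyl's inequality lets us write $x_i=2p_ie^{2g_i}$ with $g_i\ge0$. Write also $y_i=e^{2d_i}-1$. Taking traces and determinants, and using Equation 6, we obtain

$$\sum_ip_i\le Tq,\qquad\sum_ig_i=\tfrac12\ln\det M\le TG(A),\qquad\sum_id_i=TD(A).$$

Lemma 2 and the properties of $\Phi$ yield

$$\mathcal I_T\le\sum_i\Phi(g_i,d_i,p_i)\le T\,\Phi(G(A),D(A),q).$$

The second inequality in the theorem follows by taking $\theta=1$ and $\theta=0$ in the definition of $\Phi$. ∎

**Corollary 4 (Non-reactive networks).** *If $A$ is stable, $G(A)=0$ and $B=C=I$, then $\mathcal R_{\max}=D(A)/(1+2\sigma^2D(A))$.*

*Proof.* Theorem 3 gives the upper bound. For the lower bound, take $\Sigma=-H/D(A)$, which is positive semidefinite with unit trace. As $T\to0$,

$$\mathcal O/T\to I,\qquad T\mathcal V\to\int_0^\infty e^{At}\Sigma e^{A^\top t}dt=\frac{I}{2D(A)}.$$

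Equation 5 then gives $\mathcal I_T/T\to(1/D(A)+2\sigma^2)^{-1}$. ∎

### Note 3. Networks that approach the bound

**Proposition 5 (The amplifying ring).** *Let $G_0,\sigma^2,\varepsilon>0$ and $0<\eta<1$. There are a stable real matrix $A$ with $G(A),D(A)\le G_0$, a window $T$, and a covariance $\Sigma$ with $\operatorname{tr}\Sigma=\eta$, such that $\mathcal I_T(\Sigma)/T\ge G_0-\varepsilon$.*

*Proof.* **The state space.** Consider the real trigonometric polynomials of degree at most $N$ in $L^2(\mathbb R/\mathbb Z)$. They form a space of dimension $n=2N+1$, and any orthonormal basis of it can serve as the nodes. Let $\Pi$ be the orthogonal projection onto this space. For a smooth real function $f$, let $\mathsf T(f)=\Pi f\Pi$ act on it.

The operator $J_0=-d/d\xi$ is antisymmetric. It generates the translations $U_t=e^{J_0t}$, which satisfy

$$U_1=I,\qquad\mathsf T(f)U_t=U_t\mathsf T(f(\cdot+t)),\qquad\mathsf T(f)J_0-J_0\mathsf T(f)=\mathsf T(f').$$

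Write $X\simeq Y$ when $\|X-Y\|_1$ is bounded independently of $N$. In the Fourier basis, one sees that $\|(1-\Pi)f\Pi\|_F^2\le\sum_k|k||\hat f(k)|^2$. Since $\mathsf T(f_1f_2)-\mathsf T(f_1)\mathsf T(f_2)=\Pi f_1(1-\Pi)f_2\Pi$, the Cauchy–Schwarz inequality gives

$$\mathsf T(f_1)\mathsf T(f_2)\simeq\mathsf T(f_1f_2).\tag{8}$$

Next, let $v_j$ be an orthonormal eigenbasis of $\mathsf T(f)$. The function $\sum_jv_j^2$ does not depend on the orthonormal basis, and it equals the constant $n$. For concave $\psi$, Jensen's inequality therefore gives

$$\operatorname{tr}\psi(\mathsf T(f))=\sum_j\psi\Big(\int fv_j^2\Big)\ge n\int_0^1\psi(f(\xi))\,d\xi.\tag{9}$$

**The network.** Fix $g>3$. Choose a smooth periodic function $h$ that is nonnegative on $[0,1/g]$ with integral $g$, nonpositive on $[2/g,3/g]$ with integral $-2g$, and zero elsewhere in $[0,1]$. The function $\mu(\xi)=\exp\int_0^\xi(h+g)$ is then positive and periodic. Define

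$$A_N=\mathsf T(\mu)(J_0-gI)\mathsf T(\mu)^{-1}.$$

This matrix is stable, with $D(A_N)=ng$ and $e^{A_N}=e^{-g}I$.

We have $\mu'-g\mu=h\mu$ and $\|\mathsf T(\mu)^{-1}\|\le1/\min\mu$. Hence Equation 8 gives

$$A_N=J_0+\mathsf T(h\mu)\mathsf T(\mu)^{-1}\simeq J_0+\mathsf T(h).$$

Since $\mathsf T(h)\preceq\mathsf T(h_+)$ and $\operatorname{tr}\mathsf T(h_+)=ng$, it follows that $G(A_N)\le ng+K$, with $K\ge0$ independent of $N$.

**The Gramian.** Put $w_t(\xi)=\exp\int_\xi^{\xi+t}h$. Then

$$e^{A_Nt}=U_t\mathsf T(w_t\mu)\mathsf T(\mu)^{-1}\simeq U_t\mathsf T(w_t),$$

uniformly for $t\in[0,1]$. Applying Equation 8 again, we find

$$\mathcal O_N:=\int_0^1e^{A_N^\top t}e^{A_Nt}dt\simeq\mathsf T(o),\qquad o(\xi)=\int_0^1w_t(\xi)^2dt.$$

If $\xi\in[3/g-1,0]$, the point $\xi+t$ lies in $[1/g,2/g]$ for a set of times in $[0,1]$ of length $1/g$. At those times, $w_t(\xi)=e^g$. Thus $o\ge e^{2g}/g$ on an arc of length $1-3/g$.

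**The rate.** Take

$$T=(ng+K)/G_0,\qquad A=A_N/T,\qquad\Sigma=\eta I/n.$$

Both budgets are met. Moreover, $\mathcal O=T\mathcal O_N$ and $\mathcal V=\Sigma/(e^{2g}-1)$. With $b=\eta/(\sigma^2G_0)$, we have $\eta T/(n\sigma^2)\ge bg$. Equation 5 gives

$$\mathcal I_T\ge\operatorname{tr}\psi(\mathcal O_N),\qquad\psi(s)=\tfrac12\ln\Big(1+\big((e^{2g}-1):(bgs)\big)\Big).$$

The function $\psi$ does not depend on $N$. It is nonnegative, increasing, concave and Lipschitz on $[0,\infty)$. By Lidskii's inequality, $\operatorname{tr}\psi(\mathcal O_N)=\operatorname{tr}\psi(\mathsf T(o))+O(1)$. Also,

$$\psi(e^{2g}/g)\ge\tfrac12\ln\Big(1+\frac{b(e^{2g}-1)}{1+b}\Big)\ge g-\tfrac12\ln(1+1/b).$$

Combining these facts with Equation 9, we obtain

$$\liminf_{N\to\infty}\frac{\mathcal I_T}{T}\ge G_0\Big(1-\frac3g\Big)\Big(1-\frac{\ln(1+1/b)}{2g}\Big).$$

It remains to choose $g$ large, and then $N$ large. ∎

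**Theorem 6 (Optimal rate).** *Equation 2 holds for all $G\ge0$, $D>0$ and $\sigma^2>0$.*

*Proof.* Theorem 3 gives the upper bound. For the lower bound, put $G_0=\min\{G,D\}$ and take the ring and window $T$ of Proposition 5. If $G_0=0$, omit the ring and take any $T$.

If $D>G_0$, add $k$ isolated nodes, each with decay rate $a=(D-G_0)/k$ and input variance $(1-\eta)/k$. Each node carries $\frac12\ln\big(1+(x:y)\big)$ nats per packet, where

$$x=\frac{1-\eta}{k\sigma^2}\,\frac{1-e^{-2aT}}{2a},\qquad y=e^{2aT}-1.$$

As $k\to\infty$, their total rate tends to $(D-G_0):\big((1-\eta)q\big)$. Information, power, decay and reactivity all add over disjoint components, so the budgets are met. Letting $\varepsilon,\eta\to0$ completes the proof. ∎

**Corollary 7 (A single budget).** *The supremum of $\mathcal R_{\max}$ over stable networks of all sizes with $\|H\|_1\le E$ is given by Equation 3. Normal networks reach it if and only if $\sigma^2E\le(\sqrt3-1)/2$.*

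*Proof.* We maximize $\Phi(G,D,q)$ subject to $2G+D=E$. Choices with $G>D$ give less than the choice $G=D=E/3$. Writing $s=D-G\in[0,E]$, we must therefore maximize the strictly concave function $(E-s)/3+(s:q)$. Its maximum lies at $s=\min\{E,(\sqrt3-1)q\}$, which gives Equation 3. By Corollary 4, the best normal networks correspond to $s=E$. ∎

### Note 4. Necessity of rotation

To use its reactivity fully, a network must reveal a packet at full speed up to time $T$ and then stop abruptly. We show that bounded rotation does not allow this. Write $G=G(A)$ and $\Omega=\Omega(A)$. Let $\mathcal O_t$ be the observability Gramian over $[0,t]$, and let

$$\Gamma(t)=\tfrac12\ln\det(I+\Sigma\mathcal O_t/\sigma^2)$$

be the information revealed by time $t$ about a packet sent alone.

**Lemma 8 (Two packets).** *For stable $A$ and $\operatorname{tr}\Sigma\le1$, we have $\mathcal I_T(\Sigma)+\Gamma(2T)\le(2G+6q)T$.*

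*Proof.* Send only $u_{-1}$ and $u_0$, and let $Y$ be the noisy output on $[-T,T]$. Put $F=e^{AT}$. The interference affecting $u_0$ now has covariance $F\Sigma F^\top\preceq\mathcal V$. The chain rule for mutual information therefore gives

$$I(u_{-1},u_0;Y)=I(u_0;Y)+I(u_{-1};Y\mid u_0)\ge\mathcal I_T+\Gamma(2T).$$

To bound the left side, take $M=I+Z$ from Lemma 1. For inputs $(u_{-1},u_0)=(a,b)$, put $c=Fa+b$. Since $F^\top F\preceq M$, the energy of the noiseless output satisfies

$$a^\top\mathcal Oa+c^\top\mathcal Oc\le T\big(3a^\top Ma+2\|b\|^2+c^\top Zc\big)\le3T\big(a^\top Ma+\|b\|^2+\tfrac12c^\top Zc\big).$$

Let $\mathbf M\succeq I_{2n}$ be the matrix of the last quadratic form in parentheses. The inequality $F^\top F\preceq M$ also gives $FM^{-1}F^\top\preceq I$. Hence

$$\det\mathbf M=\det M\,\det\big(I+\tfrac12Z(FM^{-1}F^\top+I)\big)\le(\det M)^2.$$

By Equation 7,

$$I(u_{-1},u_0;Y)\le\tfrac12\ln\det\Big(I+\frac{3T}{\sigma^2}(\Sigma\oplus\Sigma)\mathbf M\Big)\le(2G+6q)T.\qquad∎$$

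**Theorem 9 (Loss under bounded rotation).** *Equation 4 holds for every stable $A$ with $G(A)>0$.*

*Proof.* Fix $T$ and $\Sigma$. Put $\Delta=G+q-\mathcal I_T/T$, which is nonnegative by Theorem 3. For $z\in\mathbb C$, define

$$\varphi(z)=\frac1{2T}\ln\det\Big(I+\frac{\Sigma}{\sigma^2}\int_0^Te^{\bar zA^\top t}e^{zAt}dt\Big).$$

The determinant is the Gram determinant of the vectors $(e_j,\sigma^{-1}e^{zAt}\Sigma^{1/2}e_j)$ in $\mathbb C^n\oplus L^2([0,T];\mathbb C^n)$. It is thus the squared norm of their exterior product, which is holomorphic in $z$ and never zero. So $\varphi$ is continuous and subharmonic. Since $A$ is real, $\varphi(\bar z)=\varphi(z)$.

We have three estimates.

1. $\varphi(1)=\Gamma(T)/T\ge G+q-\Delta$.
2. For $1\le x\le2$, the integral at $z=x$ is $\mathcal O_{xT}/x\preceq\mathcal O_{2T}$. Lemma 8 gives $\varphi(x)\le G+5q+\Delta$.
3. For $x,y\ge0$, the Hermitian part of $(x+iy)A$ is $xH+iyJ$. Lemma 1 and Equation 7 give $\varphi(x+iy)\le xG+y\Omega+q$.

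On the half-disc $|w|\le1$, $\operatorname{Im}w\ge0$, consider the subharmonic function

$$v(w)=\varphi(1+w)-q-G(1+\operatorname{Re}w)-\Omega\operatorname{Im}w.$$

It is nonpositive, and $v(w)\le4q+\Delta-Gw$ on $[0,1]$. We compare it with the harmonic function

$$k(w)=\frac1\pi\operatorname{Im}(w\ln w)-\operatorname{Re}w+\operatorname{Re}(w^2)+2\operatorname{Im}w,$$

where $0\le\arg w\le\pi$. On $[0,1]$ we have $k=-w+w^2$, and on $[-1,0]$ we have $k=w^2$. On the semicircle,

$$k(e^{i\phi})=(\phi/\pi-1)\cos\phi+1+2\sin\phi\,(1-\sin\phi)\ge0.$$

The maximum principle therefore gives $v\le4q+\Delta+Gk$ throughout the half-disc.

The mean of $k$ over the semicircle of radius $\rho<1$ is $2\pi^{-2}\rho(\ln\rho-1+2\pi)$. The first estimate, the symmetry of $\varphi$ and the sub-mean inequality at $z=1$ now yield

$$-\Delta\le\frac{2\Omega\rho}{\pi}+4q+\Delta+\frac{2G\rho}{\pi^2}(\ln\rho-1+2\pi).$$

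Choosing $\rho=e^{-\pi(2+\Omega/G)}$ gives $\Delta\ge G\rho/\pi^2-2q$, which is Equation 4. ∎

We call $A$ *layered* if its nodes have integer levels $\ell(j)$ and $A_{jk}=\alpha^{\ell(j)-\ell(k)}S_{jk}$. Here $\alpha>0$, the baseline $S$ is symmetric, and $S_{jk}=0$ whenever $|\ell(j)-\ell(k)|>1$. This is the construction of [1, Note 7] with a symmetric baseline, and it includes the chain.

**Corollary 10 (Optimal networks at high noise).** *Fix budgets $0<G\le D$, and consider stable networks with $G(A)\le G$ and $D(A)\le D$.*

*(i) Along any sequence with $\sigma^2\to\infty$ and $\mathcal R_{\max}\to G$, we have $\|J\|_1/\|H\|_1\to\infty$.*

*(ii) Every layered network satisfies $\mathcal R_{\max}\le\big(1-\pi^{-2}e^{-\pi(3+D/G)}\big)G+3q$.*

*Proof.* (i) Theorem 3 forces $G(A)\to G$. Equation 4 then forces $\Omega(A)\to\infty$, while $\|H\|_1\le2G+D$.

(ii) Let $S_1$ contain the entries of $S$ with $\ell(j)=\ell(k)+1$, and let $U=\operatorname{diag}(i^{\ell(j)})$. Then

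$$\tfrac12(H-U^2HU^{-2})=\tfrac{\alpha+1/\alpha}{2}(S_1+S_1^\top),\qquad J=\tfrac{\alpha-1/\alpha}{2}(S_1-S_1^\top).$$

Since $U(S_1+S_1^\top)U^*=i(S_1-S_1^\top)$, it follows that $\|J\|_1\le\|H\|_1$. Thus $\Omega(A)\le G(A)+D/2$. If $G(A)\ge G/2$, apply Equation 4. Otherwise, Theorem 3 gives $\mathcal R_{\max}\le G/2+q$. ∎

### Note 5. Information rate of long chains

Let $L$ be the adjacency matrix of the undirected path on $n$ nodes, so that $\|L\|\le2$. The chain is

$$A=\Lambda S\Lambda^{-1},\qquad S=\gamma I+\beta L,\qquad\Lambda=\operatorname{diag}(1,\alpha,\dots,\alpha^{n-1}).$$

Put $a=\beta(\alpha+1/\alpha)$. The eigenvalues of $H$ are $\gamma+a\cos\frac{j\pi}{n+1}$ for $1\le j\le n$. Hence

$$\frac{G(A)}n\to\bar G:=\frac1\pi\int_0^\pi(\gamma+a\cos\phi)_+\,d\phi.$$

For $\alpha>\alpha_1$, this equals $|\gamma|(\tan\phi_0-\phi_0)/\pi$, where $\phi_0=\arccos(|\gamma|/a)$. In particular, $\bar G$ is of order $(\alpha-\alpha_1)^{3/2}$ as $\alpha\downarrow\alpha_1$.

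We first show that eight snapshots of a quarter of the path determine its whole state, with at most an exponential loss.

**Lemma 11 (Partial observation).** *Let $m=\lceil n/4\rceil$, and let $P$ project onto the first $m$ nodes or onto the last $m$ nodes. There is an absolute constant $K_0\ge4$ such that, for $0<\tau\le\tau_0:=1/(4K_0)$ and all $v\in\mathbb R^n$,*

$$\|v\|\le2(2K_0/\tau)^n\max_{0\le k\le7}\|Pe^{k\tau nL}v\|.$$

*Proof.* By symmetry, we consider the first $m$ nodes. Denote the maximum by $\epsilon$, and set

$$f(\xi)=e_1^\top e^{\xi\tau nL}v,\qquad\omega(\xi)=\prod_{k=0}^7(\xi-k)^m.$$

For $j<m$, the vector $L^je_1$ is supported on the first $m$ nodes, so $|f^{(j)}(k)|\le(2\tau n)^j\epsilon$. Let $f_k$ be the Taylor polynomial of $f$ of degree $m-1$ at $k$. Then $|f_k|\le e^{\tau n}\epsilon$ on the circle $|\zeta-k|=1/2$.

For $|\xi|=8$, the residue theorem gives

$$\frac{f(\xi)}{\omega(\xi)}=\frac1{2\pi i}\oint_{|\zeta|=1/\tau}\frac{f(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-\xi)}-\sum_{k=0}^7\frac1{2\pi i}\oint_{|\zeta-k|=1/2}\frac{f_k(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-\xi)}.$$

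The large circle has radius at least $16$. On it, $|f|\le e^{2n}\|v\|$ and $|\omega|\ge(2\tau)^{-2n}$. The first term is therefore at most $2e^{2n}(2\tau)^{2n}\|v\|$ in modulus. Each remaining term is at most $2^{8m}e^{\tau n}\epsilon$, and $|\omega(\xi)|\le15^{8m}$. Thus, for an absolute $K_0\ge4$ and every $\tau\le1/16$,

$$\max_{|\xi|=8}|f(\xi)|\le K_0^n\big(\epsilon+\tau^{2n}\|v\|\big).$$

For $j<n$, Cauchy's estimate gives

$$|e_1^\top L^jv|\le\frac{j!}{(8\tau n)^j}\max_{|\xi|=8}|f|\le\tau^{-n}\max_{|\xi|=8}|f|.$$

The recursion $e_{j+1}=Le_j-e_{j-1}$, with $e_0=0$, expresses $e_{j+1}$ as a combination of $e_1,\dots,L^je_1$ whose coefficients have absolute sum at most $2^j$. Consequently,

$$\|v\|\le(2K_0/\tau)^n\epsilon+(2K_0\tau)^n\|v\|.$$

For $\tau\le\tau_0$, the last coefficient is at most $1/2$, and the claim follows. ∎

**Theorem 12 (Chains with fixed weights).** *Fix $\beta>0$, $\gamma<-2\beta$, $\alpha\ge1$ and $\sigma^2>0$, and let $B=C=I$. Put $\delta=|\gamma|-2\beta$ and $\kappa=|\gamma|+a$.*

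*(i) If $\alpha\le\alpha_1$, then $\mathcal R_{\max}=n|\gamma|/(1+2\sigma^2n|\gamma|)$ for every $n$.*

*(ii) If $\alpha>\alpha_1$, then*

$$\frac{\bar G}{3+120\kappa\delta^{-1}\ln\alpha}\le\liminf_{n\to\infty}\frac{\mathcal R_{\max}}n\le\limsup_{n\to\infty}\frac{\mathcal R_{\max}}n\le\min\{\bar G,|\gamma|\}.$$

*(iii) There is a finite $\alpha_2$, depending only on $\beta$ and $\gamma$, such that for $\alpha\ge\alpha_2$ and every $n$,*

$$0\le n|\gamma|-\mathcal R_{\max}\le\frac{\alpha\beta\sigma^2}{2\tau_0}\,2^{-n}.$$

*Proof.* In case (i), $G(A)=0$ and Corollary 4 applies. The upper bounds on $\mathcal R_{\max}$ in (ii) and (iii) follow from Theorem 3. For the lower bounds, we take $\Sigma=I/n$.

**Lower bound in (ii).** Set

$$t_1=\frac n{20\kappa},\qquad T=t_1+1+\frac{2n\ln\alpha}{\delta}.$$

From $\|e^{At}\|\le\alpha^ne^{-\delta t}$, we obtain

$$\|\mathcal O\|\,\|\mathcal V\|\le\frac{\alpha^{4n}}{2\delta n(e^{2\delta T}-1)}\le\frac1{4\delta^2n}.$$

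Hence $\mathcal V\preceq\mathcal O^{-1}$ for large $n$, and Equation 5 gives

$$\mathcal I_T\ge\tfrac12\ln\det\Big(I+\frac{\mathcal O}{n(1+\sigma^2)}\Big).\tag{10}$$

Let $A_c$ be the circulant matrix obtained by joining the two ends of the chain, and let $H_c$ be its symmetric part. This matrix is normal, and $G(A_c)/n\to\bar G$. Both $A$ and $A_c$ have norm at most $\kappa$.

Put $r=\lfloor n/3\rfloor$, and let $Q$ have columns $e_{r+1},\dots,e_{n-r}$. Since $A^kQ=A_c^kQ$ for $k\le r$, for $n\ge3$ we have

$$\|(e^{At_1}-e^{A_ct_1})Q\|\le2\sum_{k>r}(3e/20)^k\le1.$$

Also, $\mathcal O\succeq e^{-2\kappa}e^{A^\top s}e^{As}$ for $s=0$ and for $s=t_1$, by integrating over $[s,s+1]$. With $X=I+e^{2H_ct_1}$, these bounds imply

$$Q^\top XQ\preceq3I+2Q^\top e^{A^\top t_1}e^{At_1}Q\preceq5e^{2\kappa}Q^\top\mathcal OQ.$$

The matrix $\ln X\succeq2t_1(H_c)_+$ is circulant, so its diagonal is constant. Jensen's inequality, applied in an eigenbasis of $Q^\top XQ$, gives

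$$\ln\det(Q^\top XQ)\ge\operatorname{tr}\big(Q^\top(\ln X)Q\big)\ge\tfrac23t_1G(A_c).$$

Compressing the matrix in Equation 10 by $Q$ cannot increase its determinant, because its eigenvalues are at least one. Therefore

$$\mathcal I_T\ge\tfrac13t_1G(A_c)-O(n\ln n).$$

Dividing by $nT$ proves the bound.

**Lower bound in (iii).** Take $T=\tau_0n/\beta$. For every $v$,

$$v^\top\Lambda^{-1}\mathcal V\Lambda^{-1}v\ge\frac1n\sum_{k=0}^7\|\Lambda^{-1}e^{SkT}e^{ST}v\|^2,$$

$$v^\top\Lambda\mathcal O\Lambda v=\int_0^{T/8}\sum_{k=0}^7\|\Lambda e^{SkT/8}e^{St}v\|^2dt.$$

In the first line, keep the first $m$ coordinates and apply Lemma 11 with $\tau=\tau_0$. In the second, keep the last $m$ coordinates and apply it with $\tau=\tau_0/8$. Since $e^{St}=e^{\gamma t}e^{\beta Lt}$ and $\|e^{St}v\|\ge e^{-2|\gamma|t}\|v\|$, there is a constant $K\ge1$, depending only on $\beta$ and $\gamma$, such that

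$$\Lambda^{-1}\mathcal V\Lambda^{-1}\succeq\alpha^{-2(m-1)}K^{-n}I,\qquad\Lambda\mathcal O\Lambda\succeq\alpha^{2(n-m)}K^{-n}I.$$

As $4m\le n+3$, it follows that $\mathcal O^{-1}\preceq K^{2n}\alpha^{1-n}\mathcal V$. For $\alpha\ge\alpha_2:=2K^2$, this gives $\mathcal O^{-1}\preceq\alpha2^{-n}\mathcal V$. Equations 5 and 6 then yield

$$\mathcal I_T\ge Tn|\gamma|-\frac n2\ln(1+\sigma^2\alpha2^{-n}).$$

Dividing by $T$ completes the proof. ∎

By (ii), complete cancellation in long chains requires $\bar G\ge|\gamma|$, that is, $\tan\phi_0-\phi_0\ge\pi$. This forces $a>4.6|\gamma|$, which gives the bound $\alpha>11.4$ quoted in the main text.

Finally, multiplying $A$ by $s$ and dividing $T$ by $s$ gives $s$ times the original rate at noise level $s\sigma^2$. Apply this to (iii) with $s=E/(n\kappa)$. The resulting networks satisfy $\|sA\|_1\le E$, and their rates tend to $E|\gamma|/\kappa$ at every noise level. Together with Equation 3, this shows that the optimum under $\|A\|_1\le E$ lies between $cE$ and $E/3+(2-\sqrt3)/(3\sigma^2)$, for an absolute constant $c>0$.
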